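# ISOPERIMETRIC CONTINUOUS-TIME PROBLEMS WITHOUT CONVEXITY: THE SHARP NUMBER OF SWITCHINGS IN LYAPUNOV'S THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study continuous-time problems with $m$ integral constraints and arbitrary phase constraints, assuming only measurability and integrability of the data. We prove that every convex combination of the integrals of admissible functions with at most $N$ switchings is attained exactly by an admissible function with at most $N+2m-1$ switchings. For every $m$ there are a problem and an $N$ for which this number is necessary. We deduce a theorem of the alternative and a criterion of global optimality. Under Slater's condition, a problem with finite value and cost $\lambda$ per switching has duality gap at most $2m\lambda$, and this constant is also sharp. As a further consequence, $2m-1$ cuts suffice to divide an interval among $m$ agents with nonatomic valuations and arbitrary entitlements, which is one more than the known lower bound.

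**Keywords:** Continuous-time programming, isoperimetric problems, Lyapunov's convexity theorem, switchings, theorems of the alternative, fair division.

**MSC:** 90C46, 90C26, 28B05, 55M20, 91B32.

## 1. INTRODUCTION

The subject of this paper is the problem

$$
\begin{aligned}
&\text{maximize} && J(x)=\int_0^T f(t,x(t))\,dt\\
&\text{subject to} && H_i(x)=\int_0^T h_i(t,x(t))\,dt\ge 0,\quad i=1,\dots,m,\\
& && g_j(t,x(t))\ge 0,\quad j=1,\dots,k,\quad\text{a.e. in }[0,T],\\
& && x\in L_\infty([0,T],\mathbb R^n).
\end{aligned}\tag{P}
$$

Vicanović [1] treated (P) for convex data by means of the theorem of the alternative from [2], and asked what can be done without convexity.

The classical substitute for convexity is Lyapunov's theorem [3]. Given admissible functions $x_1,\dots,x_q$, one can pass from one to another in such a way that $H=(H_1,\dots,H_m)$ takes any prescribed value in the convex hull of the vectors $H(x_j)$. This leads to multiplier rules for nonconvex problems [4, 5, 6]. Versions with finite unions of intervals go back to Halkin [7]. Lyapunov's theorem, however, does not say how often one has to switch. It therefore gives no information when switchings are limited in number or have a cost.

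Sharp counts are known in special cases. The midpoint of two vectors $H(x_1),H(x_2)$ can be attained with $m$ switchings, by the theorem of Hobby and Rice [8]. Alon [9] showed that $m(p-1)$ cuts divide $m$ measures into $p$ equal parts. Stromquist and Woodall [10] showed that $2m-2$ cuts divide $m\ge2$ probability measures into two parts in any given ratio, and Goldberg and Li [11] studied rational ratios. A general convex combination may require $m+1$ different functions with unequal weights, and iterating these theorems gives bounds that grow faster than linearly in $m$.

One case with many functions and unequal weights has received separate attention. An interval is to be divided among $m$ agents so that agent $i$ receives at least a fraction $\alpha_i$ of it in his own measure, where $\sum\alpha_i=1$. Segal-Halevi [12] proved that $2m-2$ cuts may be necessary and that $O(m\log m)$ suffice. The best upper bound we know of is $3m-4$, due to Crew, Narayanan and Spirkl [13].

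We determine the count in the general case. Let $\mathcal A_N$ be the set of values of $H$ on admissible functions with at most $N$ switchings. Our main result is

$$
\operatorname{conv}\mathcal A_N\subset \mathcal A_{N+2m-1}\qquad\text{for every }N\ge0. \tag{1}
$$

For no $m$ can $2m-1$ be replaced by a smaller number valid for all data and all $N$. In the division problem, (1) lowers $3m-4$ to $2m-1$ for $m\geq4$, so only the values $2m-2$ and $2m-1$ remain possible. For (P), it plays the role that the Shapley–Folkman lemma plays for separable programs [14], except that the constraints are met exactly.

As in [9], the proof uses a Borsuk–Ulam theorem for cyclic groups. The new step is to rearrange $p$ functions simultaneously, exchanging only two of them at a time. We show that $m(p-1)$ exchanges make all their integrals equal when $p$ is a prime power. Each function then takes part, on average, in fewer than $2m$ exchanges, however large $p$ is.

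Section 2 contains definitions and two known results. Inclusion (1) and its sharpness are proved in Section 3. Section 4 derives optimality conditions and duality estimates, with examples.

## 2. PRELIMINARIES

Throughout, $m\ge1$, and inequalities between vectors are componentwise. A function $x\in L_\infty([0,T],\mathbb R^n)$ is *admissible* if it satisfies the phase constraints of (P), and *feasible* if also $H(x)\ge0$. We write $h=(h_1,\dots,h_m)$. Our only standing assumption is that $f(\cdot,x(\cdot))$ and $h(\cdot,x(\cdot))$ are Lebesgue integrable for every admissible $x$.

Fix any set $\mathcal D\subset L_\infty([0,T],\mathbb R^n)$, whose elements we call *regimes*.

**Definition 1.** *The number of switchings $s(x)$ is the least $N$ for which there are points $0=t_0<t_1<\dots<t_{N+1}=T$ such that on each $(t_l,t_{l+1})$ the function $x$ coincides a.e. with a regime. If there is no such $N$, then $s(x)=\infty$. We put*

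$$
\mathcal X_N=\{x\text{ admissible}: s(x)\le N\},\qquad \mathcal X=\bigcup_{N\ge0}\mathcal X_N,\qquad \mathcal A_N=H(\mathcal X_N).
$$

If the regimes are the constants, $s(x)$ is the number of jumps of a step function. One may equally take polynomials, continuous functions, or a given finite family of measurable functions.

Let $S_p$ be the group of permutations of $\{1,\dots,p\}$, with identity $e$. Products are compositions, and $(a\ b)$ denotes a transposition, with $(a\ a)=e$.

If $p$ is a prime power, fix an elementary abelian subgroup $G\subset S_p$ of order $p$ which acts simply transitively. For prime $p$ this is the group generated by a $p$-cycle. Define the joins

$$
E_0=G,\qquad E_K=E_{K-1}*G.
$$

A point of $E_K$ is a formal combination $(1-\xi)z+\xi\gamma$ with $z\in E_{K-1}$, $\gamma\in G$ and $\xi\in[0,1]$. The group $G$ acts on $E_K$ diagonally from the right. It acts on

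$$
W=\Big\{(w_1,\dots,w_p)\in(\mathbb R^m)^p:\ \sum_{i=1}^p w_i=0\Big\}
$$

by $(w\gamma)_i=w_{\gamma(i)}$.

**Theorem 2.** ([17] for primes, [18, 19] for prime powers) *If $p$ is a prime power, then every continuous $G$-equivariant map $E_{m(p-1)}\to W$ has a zero.*

Only the prime case is needed for (1). We also use the usual separation argument in the following form.

**Lemma 3.** *Let $Q\subset\mathbb R\times\mathbb R^m$ be convex and contain a point $(z_0,z)$ with $z>0$. Let $V\in\mathbb R$, and suppose that $z_0\le V$ whenever $(z_0,z)\in Q$ and $z\ge0$. Then there is $\hat u\in\mathbb R^m_+$ such that $z_0+\langle\hat u,z\rangle\le V$ on $Q$.*

*Proof.* Separating $Q$ from $(V,\infty)\times\mathbb R^m_+$ gives a nonzero $(u_0,u)\ge0$ with $u_0z_0+\langle u,z\rangle\le u_0V$ on $Q$. The point with $z>0$ excludes $u_0=0$. Put $\hat u=u/u_0$. □

## 3. SWITCHINGS IN LYAPUNOV'S THEOREM

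For $\sigma,\tau\in S_p$, let $d(\sigma,\tau)$ be the least number of transpositions whose product is $\sigma\tau^{-1}$. This is a metric, invariant under right multiplication, and

$$
\#\{i:\sigma(i)\ne\tau(i)\}\le 2d(\sigma,\tau). \tag{2}
$$

The *length* of a step function $\sigma:[0,T]\to S_p$, $t\mapsto\sigma_t$, is

$$
\ell(\sigma)=\sum_{0<t<T}d(\sigma_{t-},\sigma_{t+}).
$$

Let $Y_K$ be the set of such functions of length at most $K$, identified when they agree a.e. The distance between two of them is the measure of the set on which they differ. Right multiplication by a fixed permutation is an isometry of $Y_K$.

The next lemma says that one extra exchange is enough to contract $Y_K$ to a point. It uses the familiar operation of deleting an element from its cycle (see [15]). Contraction through nonexpansive maps that move each point at most one step is an idea from the homotopy theory of graphs (see [16]).

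**Lemma 4.** *For all $p\geq 2$ and $K\ge0$ there is a continuous map $C:Y_K\times[0,1]\to Y_{K+1}$ such that $C(\sigma,0)=\sigma$ and $C(\sigma,1)\equiv e$.*

*Proof.* For $j=1,\dots,p$ define $\rho_j:S_p\to S_p$ by

$$
\rho_j(\sigma)=(j\ \ \sigma(j))\,\sigma .
$$

The permutation $\rho_j(\sigma)$ fixes $j$ and every fixed point of $\sigma$. Also $d(\rho_j(\sigma),\sigma)\le1$. We claim that

$$
d(\rho_j(\sigma),\rho_j(\tau))\le d(\sigma,\tau). \tag{3}
$$

By the triangle inequality it suffices to consider $\tau=(a\ b)\sigma$ with $a\neq b$. Put $c=\sigma(j)$ and $\pi=\rho_j(\tau)\rho_j(\sigma)^{-1}$.

If $c\notin\{a,b\}$, then $\tau(j)=c$, and $\pi=(j\ c)(a\ b)(j\ c)$ is a transposition.

Otherwise we may assume $c=a$. Then $\tau(j)=b$, and $\pi=(j\ b)(a\ b)(j\ a)$ moves no point outside $\{a,b,j\}$. It fixes $j$, because $\rho_j(\tau)$ and $\rho_j(\sigma)$ both do. Hence it is a transposition or the identity. This proves (3).

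Let $R_0$ be the identity map of $S_p$, and let $R_j=\rho_j\circ R_{j-1}$. Every $R_j$ is nonexpansive, and $d(R_j(\sigma),R_{j-1}(\sigma))\le1$. The permutation $R_j(\sigma)$ fixes $1,\dots,j$, so $R_p\equiv e$.

For $\xi=(j-1+\theta)/p$, with $1\le j\le p$ and $0\le\theta\le1$, set

$$
C(\sigma,\xi)_t=\begin{cases}R_j(\sigma_t),& t<\theta T,\\ R_{j-1}(\sigma_t),& t>\theta T.\end{cases}
$$

The definitions for consecutive $j$ agree at the common value of $\xi$. At a time $t\ne\theta T$, the jump of $C(\sigma,\xi)$ is at most that of $\sigma$. At $t=\theta T\in(0,T)$ it is

$$
d\big(R_j(\sigma_{t-}),R_{j-1}(\sigma_{t+})\big)\le 1+d(\sigma_{t-},\sigma_{t+}).
$$

Thus $C(\sigma,\xi)\in Y_{K+1}$. Finally, the distance between $C(\sigma,\xi)$ and $C(\sigma',\xi')$ is at most the distance between $\sigma$ and $\sigma'$ plus $pT|\xi-\xi'|$, so $C$ is continuous. □

**Theorem 5. (Exchange Theorem)** *Let $p$ be a prime power and let $x_1,\dots,x_p$ be admissible, not necessarily distinct. There is $\sigma\in Y_{m(p-1)}$ such that the admissible functions $y_i(t)=x_{\sigma_t(i)}(t)$ satisfy*

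$$
H(y_1)=\dots=H(y_p)=\frac1p\sum_{j=1}^pH(x_j). \tag{4}
$$

*Moreover,*

$$
\sum_{i=1}^pJ(y_i)=\sum_{j=1}^pJ(x_j),\qquad \sum_{i=1}^p s(y_i)\le\sum_{j=1}^p s(x_j)+2m(p-1). \tag{5}
$$

*Proof.* We first construct continuous equivariant maps $\Phi_K:E_K\to Y_K$. Let $\Phi_0(\gamma)$ be the constant function $\gamma$. Given $\Phi_{K-1}$, use Lemma 4 to define

$$
\Phi_K\big((1-\xi)z+\xi\gamma\big)=C\big(\Phi_{K-1}(z)\gamma^{-1},\xi\big)\,\gamma .
$$

The right side equals $\Phi_{K-1}(z)$ when $\xi=0$, and equals the constant $\gamma$ when $\xi=1$. It therefore defines a continuous map on the join, with values in $Y_K$. Replacing $(z,\gamma)$ by $(z\gamma',\gamma\gamma')$ leaves the first argument of $C$ unchanged and multiplies the result on the right by $\gamma'$. So $\Phi_K$ is equivariant.

Now take $K=m(p-1)$. For $\sigma\in Y_K$ put

$$
F_i(\sigma)=\int_0^T h\big(t,x_{\sigma_t(i)}(t)\big)\,dt-\frac1p\sum_{j=1}^pH(x_j),\qquad i=1,\dots,p.
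$$

Since each $\sigma_t$ is a permutation, $\sum_iF_i(\sigma)=0$, so $F=(F_1,\dots,F_p)$ maps $Y_K$ to $W$. It is continuous by absolute continuity of the integral, and $F_i(\sigma\gamma)=F_{\gamma(i)}(\sigma)$. By Theorem 2, $F\circ\Phi_K$ has a zero. This gives (4).

The equality in (5) also holds because each $\sigma_t$ is a permutation. For the inequality we may assume that all $s(x_j)$ are finite. Fix a minimal representation of each $x_j$ as in Definition 1. The function $y_i$ needs a switching at time $t$ only in two cases.

1. The index $\sigma_t(i)$ changes at $t$. By (2), there are at most $2\ell(\sigma)\le 2m(p-1)$ such pairs $(i,t)$.
2. The index equals some $j$ on both sides of $t$, and $t$ is a switching time of $x_j$. Each pair $(j,t)$ accounts for at most one $i$, so there are at most $\sum_js(x_j)$ such pairs $(i,t)$.

Adding the two counts proves (5). □

When $h(t,x_j(t))=0$ for $j\ge2$, Theorem 5 gives Alon's theorem [9] for prime powers. Since Alon's bound is optimal, the length $m(p-1)$ cannot be reduced.

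We now pass to arbitrary real weights.

**Theorem 6. (Convexity Theorem)** *Let $x_1,\dots,x_q\in\mathcal X$, and let $\alpha_j\ge0$ with $\sum_j\alpha_j=1$. Call $x$ a mixture if*

$$
x(t)\in\{x_1(t),\dots,x_q(t)\}\ \text{ a.e. in }[0,T],\qquad H(x)=\sum_{j=1}^q\alpha_jH(x_j).
$$

1. *There is a mixture $x\in\mathcal X$ with*
$$
s(x)<\sum_{j=1}^q\alpha_js(x_j)+2m. \tag{6}
$$
*In particular, $\operatorname{conv}\mathcal A_N\subset\mathcal A_{N+2m-1}$ for every $N\ge0$.*

2. *For every $\lambda>0$ there is a mixture $x\in\mathcal X$ with*
$$
J(x)-\lambda s(x)\ge\sum_{j=1}^q\alpha_j\big(J(x_j)-\lambda s(x_j)\big)-2m\lambda. \tag{7}
$$

*Proof.* Keep only the regimes that occur in fixed minimal representations of $x_1,\dots,x_q$. This leaves each $s(x_j)$ unchanged and can only increase $s$ on other functions. So we may assume that $\mathcal D$ is finite. Number the functions so that $s(x_1)$ is the smallest.

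For a prime $p$ put

$$
\alpha_j^{(p)}=\frac{\lfloor p\alpha_j\rfloor}{p}\quad(j\ge2),\qquad \alpha_1^{(p)}=1-\sum_{j\ge2}\alpha_j^{(p)}.
$$

Then $\alpha^{(p)}\to\alpha$ as $p\to\infty$, and $\sum_j\alpha_j^{(p)}s(x_j)\le\sum_j\alpha_js(x_j)$. Apply Theorem 5 to the list in which $x_j$ occurs $p\alpha_j^{(p)}$ times. All resulting functions satisfy

$$
H(y_i)=\sum_j\alpha_j^{(p)}H(x_j).
$$

For assertion 1, let $y^{(p)}$ be one of them with the fewest switchings. By (5),

$$
s(y^{(p)})\le\sum_j\alpha_j^{(p)}s(x_j)+2m\,\frac{p-1}{p}<\sum_j\alpha_js(x_j)+2m. \tag{8}
$$

For assertion 2, let $y^{(p)}$ be one of them with the largest value of $J-\lambda s$. By (5),

$$
J(y^{(p)})-\lambda s(y^{(p)})\ge\sum_j\alpha_j^{(p)}\big(J(x_j)-\lambda s(x_j)\big)-2m\lambda. \tag{9}
$$

The integrands of $J(y^{(p)})$ and $H(y^{(p)})$ are dominated by the integrable function

$$
\sum_j\big(|f(t,x_j(t))|+\|h(t,x_j(t))\|\big).
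$$

In particular $J(y^{(p)})$ is bounded, so in both cases $s(y^{(p)})$ is bounded.

Pass to a subsequence along which $s(y^{(p)})$ is a constant $M$, the sequence of regimes is the same, and the switching times converge. Let $x$ be the function with these regimes and the limiting times. Then $s(x)\le M$, and for a.e. $t$ we have $y^{(p)}(t)=x(t)$ for all large $p$ in the subsequence. By dominated convergence, $x$ is a mixture and $J(y^{(p)})\to J(x)$. Now (8) gives (6), and (9) gives (7).

If all $s(x_j)\le N$, the integer $s(x)$ in (6) is at most $N+2m-1$. This proves (1). □

**Example 7.** *The number $2m-1$ in (1) is sharp for every $m$.*

Let $n=1$, let the regimes be the constants, and put $N_0=m(m+1)$ and $T=N_0+1$. Consider the disjoint intervals

$$
I_i=[w_i,w_i+m],\qquad w_i=(i-1)(m+1)+1,\qquad i=1,\dots,m.
$$

Define

$$
a(t)=\lfloor t\rfloor\quad (t\in[0,T]),\qquad b(t)=-1-\Big\lfloor\frac{m+1}{m}(t-w_i)\Big\rfloor\quad(t\in I_i).
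$$

The function $a$ has $N_0$ jumps in $(0,T)$. The $m$ jumps of $b$ inside $I_i$ divide it into parts of length $m/(m+1)$. Exactly one of these jumps lies strictly between any two consecutive integers of $I_i$.

Let $X(t)=\{a(t),b(t)\}$ on $\bigcup_iI_i$, and $X(t)=\{a(t)\}$ elsewhere. Impose the phase constraint $-\operatorname{dist}(x(t),X(t))\ge0$, and let $H_i(x)$ be the measure of $\{t\in I_i:x(t)<0\}$.

An admissible step function equals $b$ on finitely many maximal intervals $(u,v)$ with disjoint closures, and equals $a$ elsewhere. Each such interval adds

$$
\kappa(u,v)=2+\#\{\text{jumps of }b\text{ in }(u,v)\}-\#(\mathbb Z\cap[u,v])
$$

to the $N_0$ switchings of $a$. Because the jumps of $a$ and $b$ interlace, $\kappa(u,v)\ge1$.

For $[u,v]=I_i$ we have $\kappa=2+m-(m+1)=1$. Hence, with $N=N_0+1$, the set $\mathcal A_N$ contains $0$ and $me_1,\dots,me_m$, where $e_i$ are the coordinate vectors.

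Choose $\theta$ with $m/(m+1)<\theta<1$. The point

$$
z=(\theta,\dots,\theta)=(1-\theta)\cdot0+\sum_{i=1}^m\frac{\theta}{m}\,(me_i)
$$

lies in the interior of $\operatorname{conv}\mathcal A_N$.

Suppose that $x\in\mathcal X$ and $H(x)=z$. If $I_i$ contains at least two of the intervals $(u,v)$, they add at least two switchings. If it contains only one, that interval has length $\theta$. It then contains a jump of $b$, and its closure contains at most one integer, so $\kappa(u,v)\ge2$. Therefore

$$
s(x)\ge N_0+2m=N+2m-1,
$$

and $z\notin\mathcal A_{N+2m-2}$.

The case $N=0$ of (1) has the following consequence, in which agent $i$ belongs to a group $c(i)$.

**Corollary 8.** *Let $\mu_1,\dots,\mu_m$ be nonatomic Borel probability measures on $[0,1]$. Let $c:\{1,\dots,m\}\to\{1,\dots,q\}$, and let $\alpha_j\ge0$ with $\sum_{j=1}^q\alpha_j=1$. One can cut $[0,1]$ at no more than $2m-1$ points and group the pieces into sets $B_1,\dots,B_q$ so that*

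$$
\mu_i(B_{c(i)})=\alpha_{c(i)},\qquad i=1,\dots,m.
$$

*If all $\alpha_j$ are multiples of $1/p$ for a prime power $p$, then $\lfloor 2m(p-1)/p\rfloor$ cuts suffice.*

*Proof.* The homeomorphism $t\mapsto t+\sum_i\mu_i([0,t])$ carries each $\mu_i$ to a measure on $[0,m+1]$ with a density $\varphi_i\le1$. Take constant regimes, no phase constraints, and $x_j\equiv j$. Let $h_i(t,x)=\varphi_i(t)$ if $x=c(i)$, and $h_i(t,x)=0$ otherwise. Apply assertion 1 of Theorem 6 and put $B_j=\{t:x(t)=j\}$. For the last statement, apply Theorem 5 with $x_j$ repeated $p\alpha_j$ times, and choose a $y_i$ with the fewest switchings. □

For $q=m$ and $c(i)=i$ this is the division problem of [12, 13], solved here with exact shares. For $q=2$ and a reduced ratio with denominator $p$, Goldberg and Li [11] proved that $2m(p-1)/p-O(1)$ cuts may be needed. Corollary 8 matches that bound for every prime-power denominator and every numerator.

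## 4. OPTIMALITY CONDITIONS

We begin with a theorem of the alternative that needs neither convexity nor a regularity condition. Let $P\subset\{1,\dots,m\}$ and consider the system

$$
H_i(x)\ge0\ \ (i\in P),\qquad H_i(x)=0\ \ (i\notin P),\qquad x\text{ admissible}. \tag{S}
$$

**Theorem 9.** *For every $N\ge0$, at least one of the following holds.*

(i) *System (S) has a solution with at most $N+2m-1$ switchings.*

(ii) *There is a nonzero $u\in\mathbb R^m$, with $u_i\ge0$ for $i\in P$, such that $\langle u,H(x)\rangle\le0$ for all $x\in\mathcal X_N$.*

*Proof.* If $\mathcal X_N$ is empty, (ii) holds trivially. Otherwise suppose that (i) fails. By (1), the nonempty convex set $\operatorname{conv}\mathcal A_N$ is disjoint from the cone

$$
\{z\in\mathbb R^m: z_i\ge0\text{ for }i\in P,\ z_i=0\text{ for }i\notin P\}.
$$

Separating the two sets gives (ii). □

Example 7, with $H-z$ in place of $H$ and $P=\emptyset$, shows that Theorem 9 is false with $N+2m-2$ in (i).

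Put $L(x,u)=J(x)+\langle u,H(x)\rangle$. We say that *Slater's condition* holds in a set of admissible functions if $H(x)>0$ for some $x$ in that set. It imposes nothing further on the phase constraints.

When the number of switchings is limited, the primal and dual values of (P) are

$$
V_N=\sup\{J(x):x\in\mathcal X_N,\ H(x)\ge0\},\qquad D_N=\inf_{u\ge0}\ \sup_{x\in\mathcal X_N}L(x,u).
$$

When each switching costs $\lambda>0$, they are

$$
V(\lambda)=\sup\{J(x)-\lambda s(x):x\in\mathcal X,\ H(x)\ge0\},\qquad D(\lambda)=\inf_{u\ge0}\ \sup_{x\in\mathcal X}\big(L(x,u)-\lambda s(x)\big).
$$

**Theorem 10.**

1. *If Slater's condition holds in $\mathcal X_N$, then $V_N\le D_N\le V_{N+2m+1}$.*

2. *If Slater's condition holds in $\mathcal X$ and $V(\lambda)<\infty$, then there is $\hat u\ge0$ such that*
$$
L(x,\hat u)-\lambda s(x)\le V(\lambda)+2m\lambda\qquad\text{for all }x\in\mathcal X.
$$
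*Consequently $0\le D(\lambda)-V(\lambda)\le2m\lambda$.*

*Proof.* The inequalities $V_N\le D_N$ and $V(\lambda)\le D(\lambda)$ are weak duality.

For assertion 1 we may assume $V_{N+2m+1}<\infty$. Let $Q$ be the convex hull of $\{(J(x),H(x)):x\in\mathcal X_N\}$. By (1), applied to the $m+1$ integrals $(J,H)$, every point of $Q$ is attained in $\mathcal X_{N+2m+1}$. So Lemma 3 applies with $V=V_{N+2m+1}$.

For assertion 2, let $Q$ be the convex hull of $\{(J(x)-\lambda s(x),H(x)):x\in\mathcal X\}$. If $(z_0,z)\in Q$ and $z\ge0$, then (7) gives a feasible $x\in\mathcal X$ with $J(x)-\lambda s(x)\ge z_0-2m\lambda$. So Lemma 3 applies with $V=V(\lambda)+2m\lambda$. □

The bound $2m\lambda$ does not depend on $T$, on $n$, on the phase constraints, or on the size of $f$ and $h$.

Next we show that global optimality in $\mathcal X$ can be tested with a bounded number of additional switchings.

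**Theorem 11.** *Let $\hat x\in\mathcal X$ be feasible. The following are equivalent.*

(i) *$J(x)\le J(\hat x)$ for every feasible $x$ with $s(x)\le s(\hat x)+2m+2$.*

(ii) *$J(x)\le J(\hat x)$ for every feasible $x\in\mathcal X$.*

*If Slater's condition holds in $\mathcal X$, they are also equivalent to:*

(iii) *There is $\hat u\ge0$ with $\langle\hat u,H(\hat x)\rangle=0$ such that, for every $x\in\mathcal X$,*
$$
f(t,x(t))+\langle\hat u,h(t,x(t))\rangle\le f(t,\hat x(t))+\langle\hat u,h(t,\hat x(t))\rangle\quad\text{a.e. in }[0,T]. \tag{10}
$$

*Proof.* Clearly (ii) implies (i). Suppose that $x\in\mathcal X$ is feasible and $J(x)>J(\hat x)$. Choose $\varepsilon\in(0,1)$ with $\varepsilon s(x)\le1$. Apply (6) to the $m+1$ integrals $(J,H)$, the functions $\hat x,x$, and the weights $1-\varepsilon,\varepsilon$. We obtain a feasible $y$ with $J(y)>J(\hat x)$ and

$$
s(y)<(1-\varepsilon)s(\hat x)+\varepsilon s(x)+2m+2\le s(\hat x)+2m+3.
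$$

Thus (i) fails, and the first equivalence is proved.

Assume (ii) and Slater's condition. By Theorem 6 the set $\{(J(x),H(x)):x\in\mathcal X\}$ is convex. Lemma 3 gives $\hat u\ge0$ with $L(x,\hat u)\le J(\hat x)$ on $\mathcal X$. Taking $x=\hat x$ gives $\langle\hat u,H(\hat x)\rangle=0$, so $\hat x$ maximizes $L(\cdot,\hat u)$ on $\mathcal X$.

For $x\in\mathcal X$, the function equal to $x$ on an interval and to $\hat x$ elsewhere also belongs to $\mathcal X$. Hence (10) holds after integration over every interval, and therefore a.e. Conversely, integrating (10) gives (ii). □

The count $2m+2$ is the one suggested by $m+1$ classical needle variations [4]. Here the equivalence of (i) and (ii) needs no continuity and no constraint qualification. For $\mathcal D=L_\infty([0,T],\mathbb R^n)$, the equivalence of (ii) and (iii) is the known multiplier rule for Lyapunov-type problems [4, 5, 6].

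Suppose in addition that $f$ and $h$ are continuous in $x$, and that every admissible function is an a.e. limit of a sequence from $\mathcal X$. Then (10) extends to all admissible functions. Under Slater's condition, (i) therefore characterizes global optimality of $\hat x$ for (P) in the whole of $L_\infty$.

**Example 12.** *The constants $2m\lambda$ in Theorem 10 and $2m+2$ in Theorem 11 are sharp.* In both problems $n=1$ and the regimes are the constants.

(a) Let $T=2m+1$, $I_i=[2i-1,2i]$ for $i=1,\dots,m$, $\theta\in(0,1)$ and $c=2m\lambda$. Require $x(t)\in\{0,1\}$, and put

$$
J(x)=-c\int_0^Tx(t)\,dt,\qquad H_i(x)=\int_{I_i}x(t)\,dt-\theta .
$$

Slater's condition holds at $x\equiv1$. The complement of $\bigcup_i I_i$ consists of $m+1$ gaps of length one.

Let $x$ be a feasible step function. If $x=1$ on a whole gap, then $J(x)\le-cm\theta-c$. Otherwise $x$ takes the value $0$ in every gap and the value $1$ in every $I_i$, so $s(x)\ge2m$. In both cases $J(x)-\lambda s(x)\le-cm\theta-2m\lambda$.

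For any $u$, average $L(\cdot,u)-\lambda s$ over the zero function and the indicator of $\bigcup_iI_i$, with weights $1-\theta$ and $\theta$. The result is $-cm\theta-2m\lambda\theta$. Hence

$$
D(\lambda)-V(\lambda)\ge2m\lambda(1-\theta),
$$

which tends to $2m\lambda$ as $\theta\to0$.

(b) Let $T=2m+3$ and $I_i=[2i+1,2i+2]$ for $i=0,\dots,m$. Require $x(t)\in\{0,1\}$ on these intervals and $x(t)=0$ elsewhere. Put

$$
J(x)=\int_{I_0}x(t)\,dt,\qquad H_i(x)=\int_{I_i}x(t)\,dt-\int_{I_0}x(t)\,dt,\quad i=1,\dots,m.
$$

The function $\hat x=0$ is feasible and is not optimal. Every better feasible function takes the value $1$ in each of the $m+1$ intervals, so it has at least $2m+2$ switchings.

## 5. CONCLUSION

With $m$ integral constraints, convexity of the attainable set costs at most $2m-1$ additional switchings, and in general no fewer. This gives a theorem of the alternative, an optimality criterion and, under Slater's condition, a sharp duality estimate for nonconvex isoperimetric problems with phase constraints.

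Two questions are not settled here. Example 7 uses $N>0$ and time-dependent phase constraints, so it does not decide between $2m-2$ and $2m-1$ cuts in the division problem of [12, 13]. We also do not know whether Theorem 5 holds when $p$ is not a prime power.
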